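\documentclass[oneside,english,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{claim}[thm]{Claim}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title[Dykstra splitting without synchronization]{Parallel Dykstra splitting without synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dykstra splitting can be parallelized by breaking its quadratic into several copies. We ask what happens if the copies are never synchronized. They may then disagree forever, but if every copy visits every function, their mean converges to the primal minimizer with no constraint qualification. In particular, the averaging step of the product space formulation can be replaced by a cyclic shift. For $r$ functions and bounded dual iterates, the worst-case average duality gap over $N$ iterations of this method has exact order $N^{-r/(2r-2)}$.
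\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $h_1,\dots,h_r$ be proper closed convex functions on a real Hilbert space $X$, and suppose their domains have a common point. Given $x_0\in X$ and $\Lambda>0$, we seek the unique solution $x^*$ of
\[
(P)\qquad\min_{x\in X}\ \sum_{i=1}^r h_i(x)+g(x),\qquad g(x):=\frac{\Lambda}{2}\|x-x_0\|^2 .
\]
Its dual is
\[
(D)\qquad\max_{z\in X^r}\ F(z):=-\sum_{i=1}^r h_i^*(z_i)-g^*\Big(-\sum_{i=1}^r z_i\Big).
\]
A dual vector $z$ gives the primal estimate $\bar x(z):=x_0-\frac1\Lambda\sum_i z_i$. Let $G(z)$ be the value of $(P)$ minus $F(z)$. Expanding squares shows that this gap is a sum of nonnegative terms:
\begin{equation}\label{eq:gap}
G(z)=\sum_{i=1}^r\big[h_i(x^*)+h_i^*(z_i)-\langle x^*,z_i\rangle\big]+\frac{\Lambda}{2}\|\bar x(z)-x^*\|^2 .
\end{equation}

Maximizing $F$ over one $z_i$ at a time is Dykstra's algorithm \cite{Dyk83,Han88,GM89}. Its primal estimates tend to $x^*$ whether or not $(D)$ has a solution. See \cite{BD86} for indicator functions, and \cite{Pan17a} for general functions in finite dimensions. If each $h_i$ is held by a separate agent, only one agent works at a time. The product space formulation \cite{Pie84} keeps all agents busy, but averages their outputs after every iteration.

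Pang \cite{Pan17b} placed both methods in one framework by writing $g$ as a sum of positive multiples of itself. We call these summands \emph{copies}. Each copy carries a primal vector, and different copies can work with different agents at once. The convergence theorem there requires the copies to be synchronized with a distinguished copy in every cycle \cite[Assumption 4.2]{Pan17b}, and its proof shows that all the primal vectors approach each other.

Later work also relies on such a consensus. The distributed Dykstra's algorithm \cite{Pan18a} averages along the edges of a connected graph, and has a gap of order $O(1/N)$ when a dual solution exists and the dual iterates are bounded \cite{Pan18b}. In its version for directed graphs \cite{Pan18c}, a node merges what it receives with what it holds. The closest setting to ours is that of Hendrikx \cite{Hen22}, whose tokens visit the agents at random and need not interact with each other. There the local functions are smooth and strongly convex, so the agents themselves pull the tokens together. Indicator functions have no such effect.

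This raises our question: \emph{does the method still solve $(P)$ if the copies are never synchronized, and if so, how fast?}

\subsection{Contributions of this paper}

Without synchronization, every copy can converge to a wrong point (Example \ref{ex:disagree}). Nevertheless, their weighted mean converges strongly to $x^*$ provided that each copy visits each function in every cycle. Theorem \ref{thm:conv} proves this with no constraint qualification, and determines exactly which communication patterns have this property. We only treat steps that involve at most one $h_i$, whereas \cite{Pan17b} allows larger blocks under a growth hypothesis.

The simplest fully parallel case has $r$ agents passing $r$ copies around a ring. We find its exact worst-case rate. In terms of a bound $R$ on the distance of the dual iterates to a dual solution, the average gap over $N$ iterations is at most
\[
C_r\,R^2N^{-\beta},\qquad\text{where }\beta:=\frac{r}{2r-2}
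\]
(Theorem \ref{thm:upper}). This is sharp up to the constant for every $r\ge2$, and for $r\ge3$ it is already sharp for projection onto an intersection of polytopes (Theorem \ref{thm:lower}). The exponents for $r=2,3,4,5,\dots$ are $1,\frac34,\frac23,\frac58,\dots$. So synchronization is not needed for convergence, but from three agents on, dropping it loses the $O(1/N)$ rate.

We borrow several techniques. Part (ii) of Theorem \ref{thm:conv} is the argument of \cite{BD86,GM89}, and part (iii) is the additional step needed when the gap is not monotone. The upper bound combines subgradient inequalities over many time lags and passes to the frequency domain. This is the multiplier method of Zames and Falb \cite{ZF68}, brought to optimization in \cite{LRP16}. The angle $\frac\pi2(1-\frac2r)$ that fixes our exponent also appears in the phase limitations of such multipliers \cite{ZCH20}. The lower bound fits convex functions to a prescribed trajectory, as in \cite{THG17}, and builds that trajectory from rotations, as in \cite{GTD23}.

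\section{Algorithm description}

Let $\lambda_1,\dots,\lambda_m>0$ have sum $\Lambda$. Copy $j$ is the function $\frac{\lambda_j}{2}\|\cdot-x_0\|^2$, and it carries a vector $x_j\in X$. A \emph{communication pattern} consists of a set $\mathcal M\subset\{1,\dots,r\}\times\{1,\dots,m\}$, which says which functions meet which copies, and a family $\mathcal A$ of nonempty subsets of $\{1,\dots,m\}$, which says which copies are averaged. The case of no synchronization is $\mathcal A=\emptyset$.

\begin{alg}\label{alg:main}
(Dykstra splitting with copies) Fix a pattern $(\mathcal M,\mathcal A)$ and an integer $\bar w$. A superscript $+$ marks an updated value, and all other variables are unchanged.

\smallskip\noindent
01\quad Start with $x\in X^m$ and $z\in X^r$ such that
\begin{equation}\label{eq:inv}
\textstyle\sum_{j=1}^m\lambda_jx_j+\sum_{i=1}^r z_i=\Lambda x_0 .
\end{equation}
02\quad For $n=1,2,\dots$\\
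03\qquad Choose a list of at most $\bar w$ elements of $\mathcal M\cup\mathcal A$ that contains them all.\\
04\qquad For each entry of the list in turn\\
05\qquad\quad If it is $(i,j)\in\mathcal M$, perform the meeting
\[
x_j^+=\prox_{h_i/\lambda_j}(x_j+z_i/\lambda_j),\qquad z_i^+=z_i+\lambda_j(x_j-x_j^+).
\]
06\qquad\quad If it is $J\in\mathcal A$, set $x_j^+=\sum_{k\in J}\lambda_kx_k\big/\sum_{k\in J}\lambda_k$ for all $j\in J$.\\
07\qquad End for\\
08\qquad Let $(x^n,z^n)$ be the current value of $(x,z)$.\\
09\quad End for
\end{alg}

Both operations preserve \eqref{eq:inv}. Hence $\bar x(z)=\frac1\Lambda\sum_j\lambda_jx_j$ is always the weighted mean of the copies. After a meeting we have
\begin{equation}\label{eq:sub}
z_i^+\in\partial h_i(x_j^+),\quad\text{or equivalently}\quad x_j^+\in\partial h_i^*(z_i^+).
\end{equation}

To compare with \cite{Pan17b}, give copy $j$ the dual variable $\lambda_j(x_j-x_0)$, and use \eqref{eq:inv} to eliminate the variable of one distinguished copy. This gives the split dual problem $(D2)$ of that paper. A meeting optimizes it over the variables of function $i$ and copy $j$ while keeping their sum fixed. The gap of the split problem is
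\begin{align}
E(x,z)&:=G(z)+\frac12\sum_{j=1}^m\lambda_j\|x_j-\bar x(z)\|^2\nonumber\\
&\overset{\eqref{eq:gap}}{=}\sum_{i=1}^r\big[h_i(x^*)+h_i^*(z_i)-\langle x^*,z_i\rangle\big]+\frac12\sum_{j=1}^m\lambda_j\|x_j-x^*\|^2 .\label{eq:E}
\end{align}

\begin{prop}\label{prop:E}
(Decrease of the split gap) Each step of Algorithm \ref{alg:main} satisfies
\[
E(x^+,z^+)+\frac12\sum_{j=1}^m\lambda_j\|x_j^+-x_j\|^2\le E(x,z).
\]
\end{prop}
\begin{proof}
Up to a constant, $E$ equals $\sum_ih_i^*(z_i)+\frac12\sum_j\lambda_j\|x_j\|^2$. For line 6 the claim holds with equality by Pythagoras' theorem. For line 5,
\[
h_i^*(z_i)-h_i^*(z_i^+)\overset{\eqref{eq:sub}}{\ge}\lambda_j\langle x_j^+,x_j^+-x_j\rangle
=\tfrac{\lambda_j}{2}\big(\|x_j^+\|^2-\|x_j\|^2+\|x_j^+-x_j\|^2\big).\qedhere
\]
\end{proof}

The difficulty is that $E$ need not tend to $0$, while $G$ need not decrease. For the latter, take $X=\mathbb R$, $r=1$, $h_1=\delta_{(-\infty,0]}$, $x_0=0$ and $\lambda_1=\lambda_2=1$. At $x=(1,-1)$ and $z=0$ we have $G=0$, and the meeting $(1,1)$ makes $G$ positive.

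\section{The product space formulation without averaging}\label{sec:ring}

Let $m=r\ge2$ and $\lambda_j=1$, so that $\Lambda=r$. On $X^r$, let $\Pi$ be the orthogonal projection onto the diagonal $\mathcal D$, and let
\[
S(x_1,\dots,x_r):=(x_r,x_1,\dots,x_{r-1}).
\]

\begin{alg}\label{alg:ring}
(Ring formulation) Here $x_i^t$ is the vector held by agent $i$ at time $t$.

\smallskip\noindent
01\quad Start with $x^0=(x_0,\dots,x_0)$ and $z^0=0$.\\
02\quad For $t=1,2,\dots$\\
03\qquad $u^t=Sx^{t-1}+z^{t-1}$\\
04\qquad $x_i^t=\prox_{h_i}(u_i^t)$ for $i=1,\dots,r$, in parallel\\
05\qquad $z^t=u^t-x^t$\\
06\quad End for
\end{alg}

In any $r$ consecutive iterations, each copy meets each function once. So this is Algorithm \ref{alg:main} with $\mathcal M=\{1,\dots,r\}^2$, $\mathcal A=\emptyset$ and $\bar w=r^2$. Replacing $S$ by $\Pi$ in line 3 gives the product space formulation. That is the proximal gradient method for $(D)$, and it satisfies $G(z^N)\le\|z^*\|^2/(2N)$ for any dual solution $z^*$ \cite[Theorem 3.1]{BT09}.

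\begin{example}\label{ex:disagree}
(No consensus) Let $h_1$ and $h_2$ be the indicator functions of the half planes $\{(a,b):b\le0\}$ and $\{(a,b):a+b\le1\}$, and let $x_0=(0,2)$. Then $x^*=(0,0)$, and Algorithm \ref{alg:ring} gives
\[
\begin{array}{c|cccc}
t&x_1^t&x_2^t&z_1^t&z_2^t\\\hline
1&(0,0)&(-1/2,\,3/2)&(0,2)&(1/2,\,1/2)\\
2&(-1/2,\,0)&(1/2,\,1/2)&(0,\,7/2)&(0,0)\\
3&(1/2,\,0)&(-1/2,\,0)&(0,4)&(0,0)
\end{array}
\]
From then on the two copies circulate unchanged. Neither equals $x^*$, but their mean does.
\end{example}

\begin{rem}
(A critical step size) Let $\Phi$ be the Moreau envelope of $z\mapsto\sum_ih_i^*(z_i)$. Algorithm \ref{alg:ring} reads $u^{t+1}=u^t-(I-S)\nabla\Phi(u^t)$, which has the form of the center-free resource allocation method \cite{HSS80,XB06}. Since $\langle x,(I-S)x\rangle=\frac12\|(I-S)x\|^2$, the step size is exactly the one at which the usual descent lemma stops giving any decrease.
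\end{rem}

\section{Convergence}

Join two copies if they lie in a common $J\in\mathcal A$, and call the connected components of the resulting graph \emph{classes}. When $\mathcal A=\emptyset$, each class is a single copy.

\begin{assumption}\label{as:meet}
For every class and every $i\in\{1,\dots,r\}$, the class contains some $j$ with $(i,j)\in\mathcal M$.
\end{assumption}

In this section, $C$ denotes constants depending only on $r$, $\bar w$ and the weights. Let $\gamma_n$ be the sum of $\sum_j\|x_j^+-x_j\|$ over the steps of cycle $n$. Then $z$ travels a distance of at most $\Lambda\gamma_n$ in that cycle.

Under Assumption \ref{as:meet}, each $z_i$ is updated in the first cycle, so $E(x^1,z^1)$ is finite by \eqref{eq:sub}. Proposition \ref{prop:E} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sq}
\sum_{n=2}^\infty\gamma_n^2\le CE(x^1,z^1)<\infty .
\end{equation}
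By \eqref{eq:E}, after the first cycle all copies stay within distance $\rho$ of $x^*$, where $\rho^2:=2E(x^1,z^1)/\min_j\lambda_j$.

\subsection{Proof of convergence}

We first recall a standard fact.

\begin{claim}\label{cl:nogap}
$\inf G=0$.
\end{claim}
\begin{proof}
The convex function $v\mapsto\inf\{\sum_ih_i^*(z_i):\sum_iz_i=v\}$ has the proper conjugate $h:=\sum_ih_i$, so its lower semicontinuous hull is $h^*$. Since $g^*$ is continuous, $\sup F=\sup_v[-h^*(v)-g^*(-v)]$. Since $g$ is continuous, this equals $\min(h+g)$ by Fenchel's duality theorem.
\end{proof}

\begin{thm}\label{thm:conv}
(Convergence of the mean) Suppose Assumption \ref{as:meet} holds. Every run of Algorithm \ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] $G(z^n)-G(z')\le C\gamma_n(\rho+\|z'-z^n\|)$ for all $n\ge2$ and $z'\in X^r$.
\item[(ii)] $\liminf_{n\to\infty}G(z^n)=0$.
\item[(iii)] $G(z^n)\le C\big(\rho\gamma_n+\sum_{k\ge n}\gamma_k^2\big)$ for all $n\ge2$.
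\end{enumerate}
Consequently $G(z^n)\to0$, and $\frac1\Lambda\sum_j\lambda_jx_j^n\to x^*$ in norm.

Conversely, if Assumption \ref{as:meet} fails, there is a projection problem in $\mathbb R$ for which no run started from $x_j=x_0$ and $z=0$ has its mean converging to $x^*$.
\end{thm}
\begin{proof}
The convergence follows from (iii), \eqref{eq:sq} and \eqref{eq:gap}.

\textbf{Proof of (i):} Fix $i$ and $j$. In cycle $n$, function $i$ meets a copy in the class of $j$. Let $(x_{ij},z_{ij})$ be the output of such a meeting. The polygonal paths traced in this cycle by the copies of one class form a connected set, because copies that are averaged pass through a common point. This set has length at most $\gamma_n$, so
\[
\|x_{ij}-x_j^n\|\le\gamma_n\quad\text{and}\quad\|z_{ij}-z_i^n\|\le\Lambda\gamma_n .
\]
Let $p_i\in\partial h_i^*(z_i^n)$ be the primal output of the last meeting of function $i$ in the cycle. Then $\|p_i-x_{ij}\|\le2\rho$, and
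\begin{align*}
h_i^*(z_i')&\overset{\eqref{eq:sub}}{\ge}h_i^*(z_{ij})+\langle x_{ij},z_i'-z_{ij}\rangle\\
&\ge h_i^*(z_i^n)+\langle x_{ij},z_i'-z_i^n\rangle+\langle p_i-x_{ij},z_{ij}-z_i^n\rangle\\
&\ge h_i^*(z_i^n)+\langle x_j^n,z_i'-z_i^n\rangle-\gamma_n\big(\|z_i'-z_i^n\|+2\Lambda\rho\big).
\end{align*}
Averaging over $j$ with weights $\lambda_j/\Lambda$ replaces $x_j^n$ by $\bar x(z^n)$. The convex function $z\mapsto g^*(-\sum_iz_i)$ has gradient $-\bar x(z^n)$ in every block at $z^n$. When we sum over $i$ and add its gradient inequality, the linear terms cancel and (i) follows.

\textbf{Proof of (ii):} By \eqref{eq:sq}, we have $\|z^n\|\le\|z^1\|+\Lambda\sum_{k=2}^n\gamma_k=O(\sqrt n)$ and $\liminf_n\sqrt n\,\gamma_n=0$. So (i) gives $\liminf_nG(z^n)\le G(z')$ for every $z'$. Now apply Claim \ref{cl:nogap}.

\textbf{Proof of (iii):} Put $n_0=n$. As long as $\gamma_{n_s}>0$, let $n_{s+1}$ be the first $k>n_s$ with $\gamma_k\le\gamma_{n_s}/2$. It exists because $\gamma_k\to0$. For $n_s<l\le n_{s+1}$, this choice gives
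\[
\gamma_{n_s}\|z^l-z^{n_s}\|\le\Lambda\sum_{n_s<k\le n_{s+1}}\gamma_{n_s}\gamma_k\le2\Lambda\sum_{n_s\le k<n_{s+1}}\gamma_k^2 .
\]
Part (i) with $z'=z^l$ then yields
\begin{equation}\label{eq:chain}
G(z^{n_s})-G(z^l)\le C\Big(2^{-s}\rho\gamma_n+\sum_{n_s\le k<n_{s+1}}\gamma_k^2\Big).
\end{equation}
If the sequence $(n_s)$ is infinite, adding these inequalities gives
\[
G(z^n)\le G(z^l)+C\Big(2\rho\gamma_n+\sum_{k\ge n}\gamma_k^2\Big)\quad\text{for every }l>n,
\]
and (ii) finishes the proof. If it stops at an index with $\gamma_{n_s}=0$, then $G(z^{n_s})=0$ by (i) and Claim \ref{cl:nogap}, and we add \eqref{eq:chain} up to that index.

\textbf{Proof of the converse:} Suppose some class never meets function $i$. Let $x_0=1$, let $h_i=\delta_{\{0\}}$, and let the other functions be zero, so that $x^*=0$. A meeting with $h_i$ sends a copy to $0$, and the other meetings change nothing. All copies therefore stay in $[0,1]$, and those of the given class stay at $1$. The mean is bounded away from $0$.
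\end{proof}

\begin{rem}\label{rem:local}
(Reading off the mean) In Algorithm \ref{alg:ring} a cycle may start at any time, so $\bar x(z^t)\to x^*$ along all $t$. Agent $i$ can estimate this mean without further communication by $\tilde x_i^t:=\frac1r\sum_{k=0}^{r-1}x_i^{t-k}$. These $r$ terms come from $r$ different copies, so $\|\tilde x_i^t-\bar x(z^t)\|\le\sum_{s=t-r+2}^t\|x^s-Sx^{s-1}\|$. Proposition \ref{prop:E} then gives
\[
\sum_{t\ge r}\|\tilde x_i^t-\bar x(z^t)\|^2\le2r^2E(x^1,z^1).
\]
\end{rem}

\section{Convergence rate of the ring formulation}

From now on we study Algorithm \ref{alg:ring}, and $c$ and $C$ denote positive constants that depend only on $r$. Put
\[
\alpha:=1-\frac2r,\qquad\beta=\frac1{1+\alpha}=\frac r{2r-2},\qquad G_t:=G(z^t).
\]

\begin{thm}\label{thm:upper}
(Upper bound) Let $z^*$ solve $(D)$, let $N\ge1$, and suppose $\|z^t-z^*\|\le R$ for $0\le t\le N$. Then
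\[
\frac r{2N}\sum_{t=1}^N\|\bar x(z^t)-x^*\|^2\le\frac1N\sum_{t=1}^NG_t\le CR^2N^{-\beta}.
\]
\end{thm}

If every $h_i$ is $L$-Lipschitz, one can take $R=2L\sqrt r$. More generally, if the $h_i$ are finite and continuous at a common point, then $G$ has bounded level sets. In that case $(D)$ has a solution, and one $R$ serves for all $N$ because $G_t\le E(x^1,z^1)$.

\subsection{An inequality on the unit circle}

For $r\ge3$ and $\epsilon\in(0,1]$, let $\Psi(s):=(s+\epsilon)^\alpha-\epsilon^\alpha$ on the half plane $\re s\ge0$, using the principal branch.

\begin{lem}\label{lem:symbol}
(A multiplier) Let $r\ge3$. There is an $\eta\in(0,1]$, depending only on $r$, such that
\[
M(\zeta):=1-\zeta+\eta\,\zeta\,\Psi(1-\zeta^r)
\]
has the following properties for every $\epsilon\in(0,1]$.
\begin{enumerate}
\item[(i)] $M(\zeta)=\sum_{k\ge1}m_k(1-\zeta^k)$ for $|\zeta|=1$, where $m_k\ge0$, $\sum_km_k=1$ and $\sum_kkm_k\le C\epsilon^{\alpha-1}$.
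\item[(ii)] Let $\sigma^r=1$, $\sigma\ne1$, $|\zeta|=1$ and $\zeta^r\ne1$. Put $d_1=|1-\zeta|$, $d_2=|1-\sigma\zeta|$ and $d=\min(d_1,d_2)$. Then
\[
\re\Big[M(\zeta)\frac{1-\sigma\zeta}{1-\zeta}\Big]\ge c\,\epsilon^\alpha\frac{d_2^2}{\epsilon+d}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
\textbf{Proof of (i):} Since $0<\alpha<1$, the binomial series gives $\Psi(1-w)=\sum_{l\ge1}b_l(1-w^l)$ for $|w|\le1$, with $b_l\ge0$. Moreover $\sum_lb_l=\Psi(1)\le1$ and $\sum_llb_l=\Psi'(0)=\alpha\epsilon^{\alpha-1}$. For any $\eta\in(0,1]$, the claim now follows from
\[
M(\zeta)=\Big(1-\eta\sum_lb_l\Big)(1-\zeta)+\eta\sum_lb_l(1-\zeta^{rl+1}).
\]

\textbf{Proof of (ii):} We first show that for $s\ne0$ with $\re s\ge0$,
\begin{equation}\label{eq:sector}
\re\Big[e^{\ii\vartheta}\frac{\Psi(s)}s\Big]\ge\frac{c\,\epsilon^\alpha}{\epsilon+|s|}\quad\text{whenever }|\vartheta|\le\frac{\alpha\pi}2 .
\end{equation}
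Write $\Psi(s)/s=\alpha\int_0^1(\epsilon+\tau s)^{\alpha-1}d\tau$. The integrand has argument at most $(1-\alpha)\pi/2$ in absolute value, so its product with $e^{\ii\vartheta}$ has nonnegative real part. For $\tau\le\epsilon/(\epsilon+|s|)$, we have $|\epsilon+\tau s|\le2\epsilon$ and $|\arg(\epsilon+\tau s)|\le\pi/4$. The real part is then at least $(2\epsilon)^{\alpha-1}\sin((1-\alpha)\pi/4)$. This proves \eqref{eq:sector}.

Now let $s=1-\zeta^r$. Using $\re(1-\sigma\zeta)=d_2^2/2$ and $d_2^2=-(1-\sigma\zeta)^2/(\sigma\zeta)$, we get
\begin{equation}\label{eq:factor}
\re\Big[M(\zeta)\frac{1-\sigma\zeta}{1-\zeta}\Big]=d_2^2\Big(\frac12+\eta\re\Big[\kappa(\zeta)\frac{\Psi(s)}s\Big]\Big),
\end{equation}
where
\[
\kappa(\zeta):=-\frac{\sigma\zeta^2(1-\zeta^r)}{(1-\zeta)(1-\sigma\zeta)}.
\]
The function $\kappa$ is a polynomial. It satisfies $\kappa(1)=r/(1-\bar\sigma)$ and $\kappa(\bar\sigma)=r/(1-\sigma)$, and it vanishes at the other $r$th roots of unity. Both nonzero values have argument at most $\frac\pi2-\frac\pi r=\frac{\alpha\pi}2$ in absolute value.

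Let $\zeta_0$ be an $r$th root of unity nearest to $\zeta$. Then $|\zeta-\zeta_0|\le|s|\le r|\zeta-\zeta_0|\le rd$. Since $|\Psi(s)|\le4$, we have $|(\kappa(\zeta)-\kappa(\zeta_0))\Psi(s)/s|\le K_0$ for some $K_0\ge1$ depending only on $r$. Choose $\eta=1/(4K_0)$. The factor multiplying $d_2^2$ in \eqref{eq:factor} is then at least
\[
\frac14+\eta\re\Big[\kappa(\zeta_0)\frac{\Psi(s)}s\Big].
\]
If $\zeta_0\in\{1,\bar\sigma\}$, this is at least $c\epsilon^\alpha/(\epsilon+d)$ by \eqref{eq:sector}. Otherwise it equals $\frac14$ while $d\ge c$, and the same bound holds.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The first inequality follows from \eqref{eq:gap}.

\textbf{Step 1: Removing the mean.} Let $\mathbf x^*=(x^*,\dots,x^*)$. Since $G(z^*)=0$, every term of \eqref{eq:gap} vanishes at $z^*$. In particular, $x^0-\mathbf x^*=\Pi z^*$. By \eqref{eq:E} and \eqref{eq:sub},
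\begin{align*}
E(x^1,z^1)&\le\langle x^1-\mathbf x^*,z^1-z^*\rangle+\tfrac12\|x^1-\mathbf x^*\|^2\\
&\le\tfrac12\|u^1-\mathbf x^*-z^*\|^2=\tfrac12\|\Pi z^*-z^*\|^2\le\tfrac12R^2 .
\end{align*}
Hence $G_t\le R^2/2$ and $\|x^t-\mathbf x^*\|\le R$ for $t\ge1$. Define
\[
y^t:=(I-\Pi)x^t,\qquad q^t:=(I-\Pi)(z^t-z^*),\qquad v^t:=y^t+q^t .
\]
Then $\|y^t\|,\|q^t\|\le R$ for $1\le t\le N$, and
\begin{equation}\label{eq:dyn}
v^{t+1}=Sy^t+q^t=v^t-(I-S)y^t .
\end{equation}
So $\|v^t\|\le2R$ for $1\le t\le N+1$. The operator $I-S$ has an inverse of norm at most $C$ on $\mathcal D^\perp$, and summing \eqref{eq:dyn} gives
\begin{equation}\label{eq:partial}
\Big\|\sum_{t=a}^by^t\Big\|\le CR\quad\text{for }1\le a\le b\le N.
\end{equation}
The $i$th component of $y^t$ is $x_i^t-\bar x(z^t)$, so $y^t\in\partial G(z^t)$ by \eqref{eq:sub}. As $y^t\in\mathcal D^\perp$, we obtain
\begin{equation}\label{eq:cvx}
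G_t-G_s\le\langle y^t,q^t-q^s\rangle\quad\text{and}\quad G_t\le\langle y^t,q^t\rangle\quad\text{for }s,t\ge1 .
\end{equation}

If $r=2$, then $S=-I$ on $\mathcal D^\perp$, so $\|v^{t+1}\|^2=\|v^t\|^2-4\langle y^t,q^t\rangle$. This gives $\sum_{t=1}^NG_t\le R^2$, as required. Assume from now on that $r\ge3$.

\textbf{Step 2: Inequalities for every lag.} Fix $1\le a\le b\le N$ and $\epsilon\in(0,1]$. In Steps 2 and 3, we redefine $y$ and $q$ outside $[a,b]$. We let $y^t=0$ there, with $q^t=v^a$ for $t<a$ and $q^t=v^{b+1}$ for $t>b$. Then $\|q^t\|\le2R$, and \eqref{eq:dyn} gives
\begin{equation}\label{eq:ext}
q^t-q^{t-1}=Sy^{t-1}-y^t\quad\text{for all }t\in\mathbb Z .
\end{equation}
For $k\ge1$, let $Q_k:=\sum_t\langle y^t,q^t-q^{t-k}\rangle$. By \eqref{eq:cvx}, the term with index $t\in[a,b]$ is at least $G_t-G_{t-k}$ if $t-k\ge a$, and at least $G_t-G_a-\langle y^t,y^a\rangle$ otherwise. Summing, and using $G\ge0$ and \eqref{eq:partial}, we get
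\begin{equation}\label{eq:Qlow}
-Q_k\le kG_a+CR^2 .
\end{equation}

The complexification of $\mathcal D^\perp$ is the orthogonal sum of the eigenspaces of $S$ for the eigenvalues $\sigma\ne1$ with $\sigma^r=1$. Let $y_\sigma^t$ be the corresponding components of $y^t$. Let $\nu$ be the measure on pairs $(\sigma,\zeta)$, $|\zeta|=1$, that has density $\|\sum_t\zeta^ty_\sigma^t\|^2$ with respect to counting measure times normalized arc length. Parseval's identity and \eqref{eq:ext} show that $\nu$ has mass at most $(b-a+1)R^2$, and that
\begin{equation}\label{eq:pars}
-Q_k=\int\re\Big[(1-\zeta^k)\frac{1-\sigma\zeta}{1-\zeta}\Big]d\nu .
\end{equation}
Multiply \eqref{eq:Qlow} by $m_k$ and sum over $k$. The sum and the integral can be exchanged because $\sum_kkm_k<\infty$. Lemma \ref{lem:symbol} gives
\begin{equation}\label{eq:key}
\int\frac{d_2^2}{\epsilon+d}\,d\nu\le C\big(\epsilon^{-\alpha}R^2+\epsilon^{-1}G_a\big).
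\end{equation}

\textbf{Step 3: The gap on an interval.} Let $T=\lceil1/\epsilon\rceil$ and $\bar q^t=\frac1T\sum_{k=1}^Tq^{t-k}$. Then
\[
\sum_{t=a}^bG_t\overset{\eqref{eq:cvx}}{\le}\frac1T\sum_{k=1}^TQ_k+\sum_{t=a}^b\langle y^t,\bar q^t\rangle .
\]
We have $\|\bar q^t\|\le2R$ and $\|\bar q^{t+1}-\bar q^t\|\le4\epsilon R$. Summation by parts and \eqref{eq:partial} therefore bound the last sum by $CR^2(1+\epsilon(b-a))$.

For $k\le T$, the integrand in \eqref{eq:pars} has absolute value at most
\[
d_2\min\Big(T,\frac2{d_1}\Big)\le\frac{4d_2}{\epsilon+d_1}\le C\Big(\epsilon+\frac{d_2^2}{\epsilon+d}\Big).
\]
To check the last inequality, note that $d_1+d_2\ge|1-\sigma|\ge c$. If $d=d_1$, then $d_2\ge c/2$ and the inequality is clear. If $d=d_2$, then $d_1\ge c/2$ and we use $d_2\le\epsilon+d_2^2/(\epsilon+d_2)$. Combining these bounds with \eqref{eq:key} gives
\begin{equation}\label{eq:window}
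\sum_{t=a}^bG_t\le C\big(\epsilon^{-\alpha}R^2+\epsilon(b-a+1)R^2+\epsilon^{-1}G_a\big).
\end{equation}

\textbf{Step 4: Dyadic intervals.} For $2^k\le N$, let $b_k=\min(2^{k+1}-1,N)$ and $A_k=2^{-k}\sum_{t=2^k}^{b_k}G_t$. For $k\ge1$, choose $a\in[2^{k-1},2^k)$ with $G_a\le A_{k-1}$. Apply \eqref{eq:window} with $b=b_k$ and $\epsilon=2^{-k\beta}$. Since $\alpha\beta=1-\beta$, this gives
\[
2^{k\beta}A_k\le CR^2+C2^{-k(1-\beta)}\cdot2^{(k-1)\beta}A_{k-1}.
\]
As $\beta<1$, the factor $C2^{-k(1-\beta)}$ is at most $\frac12$ once $k$ exceeds a number depending only on $r$. Together with $A_0\le R^2/2$, this shows that $2^{k\beta}A_k\le CR^2$ for all $k$. Hence $\sum_{t=1}^NG_t=\sum_k2^kA_k\le CR^2N^{1-\beta}$.
\end{proof}

Since $E(x^1,z^1)\le R^2/2$, the local estimates of Remark \ref{rem:local} have the same rate.

\section{The rate is sharp}

\begin{thm}\label{thm:lower}
(Lower bound) Let $N\ge2$. In each case below there are a problem $(P)$ in a finite dimensional space, a unit vector $e$ and a number $\Delta\ge cN^{-\beta/2}$ such that Algorithm \ref{alg:ring} satisfies
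\begin{equation}\label{eq:stall}
\langle e,x_i^t-x^*\rangle=\Delta\quad\text{for all }i\in\{1,\dots,r\}
\end{equation}
at the stated times.
\begin{enumerate}
\item[(i)] For $r\ge2$: the $h_i$ are polyhedral and $1$-Lipschitz, and \eqref{eq:stall} holds for $1\le t\le N$.
\item[(ii)] For $r\ge3$: the $h_i$ are indicator functions of polytopes, the hypothesis of Theorem \ref{thm:upper} holds with $R=1$, and \eqref{eq:stall} holds for $2\le t\le N$.
\end{enumerate}
\end{thm}

In particular, $G_t\ge cN^{-\beta}$ at each of these times, and every affine combination of these iterates is at distance at least $\Delta$ from $x^*$.

\subsection{Constructing a slow trajectory}

We look for runs in which all agents behave alike up to a rotation. An \emph{orbit} consists of a real Hilbert space $Y$, an orthogonal operator $V$ on $Y$ with $V^r=I$, and vectors $(a^t,b^t)_{t=1}^N$ such that
\begin{equation}\label{eq:orbit}
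a^{t+1}+b^{t+1}=Va^t+b^t\quad(1\le t<N),\qquad\sum_{k=0}^{r-1}V^k(a^1+b^1)=0 .
\end{equation}
The orthogonal sum of orbits is an orbit, and inner products add under this operation. Let $\theta=2\pi/r$, so that $\frac\theta2+\frac{\alpha\pi}2=\frac\pi2$.

\begin{lem}\label{lem:int}
(A positive integral) For $r\ge3$ and $\xi\ge0$,
\[
I_\pm(\xi):=\int_\xi^\infty\big[\cos\tfrac\theta2-\cos(\tfrac\theta2\pm\psi)\big]\psi^{-1-\alpha}d\psi\ge0 .
\]
\end{lem}
\begin{proof}
We have $\cos\frac\theta2=\sin\frac{\alpha\pi}2\ge\alpha$. Integrating the oscillating term by parts gives $I_\pm(\xi)\ge\xi^{-\alpha}-2\xi^{-1-\alpha}$, which settles the case $\xi\ge2$. The integrand of $I_+$ is nonnegative on $(0,2)$, so $I_+\ge0$ everywhere.

The classical formula
\[
\int_0^\infty(1-e^{-\ii\psi})\psi^{-1-\alpha}d\psi=\frac{\Gamma(1-\alpha)}\alpha e^{\ii\alpha\pi/2}
\]
gives $I_-(0)=\alpha^{-1}\Gamma(1-\alpha)\cos(\frac\theta2+\frac{\alpha\pi}2)=0$. The integrand of $I_-$ is negative on $(0,\theta)$ and positive on $(\theta,2\pi)$. So $I_-$ increases and then decreases on $[0,2\pi]$, and it is nonnegative at both endpoints.
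\end{proof}

\begin{prop}\label{prop:orbit}
(A slow orbit) For $r\ge3$, there is an orbit such that, for all $s,t\in\{1,\dots,N\}$,
\begin{enumerate}
\item[(a)] $\|a^t\|,\|b^t\|\le C$,
\item[(b)] $0\le\langle a^t,b^t\rangle\le1/N$,
\item[(c)] $\langle a^t,b^t-b^s\rangle\ge1/N$ if $s\ne t$, and
\item[(d)] $\langle e,a^t\rangle=\Delta$, where $\Delta\ge cN^{-\beta/2}$ and $e$ is a unit vector with $Ve=e$.
\end{enumerate}
For $r=2$ the same holds with $0$ in place of $1/N$ in (c).
\end{prop}
\begin{proof}
We take the orthogonal sum of three orbits. Assume first that $r\ge3$.

\textbf{The rotating part.} For $\phi\in(0,\theta)$, let $\tau(\phi)=\sin\frac{\theta-\phi}2\big/\sin\frac\phi2>0$. Let $\mu$ be a measure on $(0,\theta)$ with $\int(\tau+\tau^{-1})d\mu<\infty$. Regard $L^2(\mu;\mathbb C)$ as a real Hilbert space, let $V$ be multiplication by $e^{\ii\theta}$, and set
\[
a^t(\phi)=\tau(\phi)^{-1/2}e^{\ii t\phi},\qquad b^t(\phi)=\tau(\phi)^{1/2}e^{\ii\theta/2}e^{\ii t\phi}.
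\]
This is an orbit, because $\tau(\phi)e^{\ii\theta/2}(e^{\ii\phi}-1)=e^{\ii\theta}-e^{\ii\phi}$ and $\sum_kV^k=0$. We have $\|a^t\|^2+\|b^t\|^2=\int(\tau+\tau^{-1})d\mu$ and $\langle a^t,b^t\rangle=\cos\frac\theta2\int d\mu$. Also,
\[
\langle a^t,b^t-b^{t+k}\rangle=B_\mu(k):=\int\big[\cos\tfrac\theta2-\cos(\tfrac\theta2+k\phi)\big]d\mu(\phi).
\]

Let $\epsilon=\frac\theta4N^{-\beta}$. Let $\mu_1$ have density $\phi^{-1-\alpha}$ on $[\epsilon,\frac\theta2]$, and let $\mu_2$ have density $1-\cos r\phi$ on $(0,\theta)$. For $k\ne0$, Lemma \ref{lem:int} with the sign of $k$ gives
\[
B_{\mu_1}(k)\ge|k|^\alpha I_\pm(|k|\epsilon)-2\int_{\theta/2}^\infty\phi^{-1-\alpha}d\phi\ge-C .
\]
The measure $\mu_2$ has mass $\theta$, so $B_{\mu_2}(k)\ge-\theta$ for all $k$. If $k$ is a nonzero multiple of $r$, then $\int\cos(\frac\theta2+k\phi)d\mu_2$ equals $-\frac\theta2\cos\frac\theta2$ when $|k|=r$, and $0$ otherwise. So $B_{\mu_2}(k)\ge\theta\cos\frac\theta2>0$ for these $k$. Hence there are $K_1,K_2>0$, depending only on $r$, such that $\mu:=(\mu_1+K_1\mu_2)/N$ satisfies
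\begin{equation}\label{eq:rot}
B_\mu(k)\ge\frac1N\ \text{ for }k\in r\mathbb Z\setminus\{0\},\qquad B_\mu(k)\ge-\frac{K_2}N\ \text{ for all }k .
\end{equation}
On $(0,\frac\theta2]$ we have $1\le\tau(\phi)\le C/\phi$, and $\tau+\tau^{-1}$ is $\mu_2$-integrable. Therefore
\begin{equation}\label{eq:size}
\begin{gathered}
\|a^t\|^2+\|b^t\|^2\le C\epsilon^{-1-\alpha}/N\le C,\\
\langle a^t,b^t\rangle\ge c\,\mu_1([\epsilon,2\epsilon])/N\ge cN^{-\beta}.
\end{gathered}
\end{equation}

\textbf{The shrinking part.} This part consists of copies that disagree and move slowly toward each other. Let $Y_0$ be the subspace of $\mathbb R^r$ with coordinate sum zero. Let $f_t$, indexed modulo $r$, be the projections of the standard basis vectors onto $Y_0$, and define $V$ by $Vf_t=f_{t+1}$. The $f_t$ sum to zero over a period, and $\langle f_s,f_t\rangle=-1/r$ for $s\not\equiv t$. So there is an $r$-periodic sequence $\omega_t$ with mean zero and $\omega_t-\omega_{t-1}=f_t$. It satisfies
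\[
\langle f_t,\omega_t-\omega_{t+k}\rangle=\frac kr\quad(0\le k<r),\qquad\langle f_t,\omega_t\rangle=\frac{r-1}{2r},
\]
where the second formula is the average of the first over $k$. Let $A=r(K_2+1)$, and set
\[
a^t=(A+1-t/N)f_t,\qquad b^t=\omega_t/N .
\]
This is an orbit, since $Va^t-a^{t+1}=f_{t+1}/N=b^{t+1}-b^t$ and $\sum_kV^k=0$ on $Y_0$. Its vectors have norm at most $C$. The quantity $\langle a^t,b^t-b^s\rangle$ is $0$ if $s\equiv t$, and at least $(K_2+1)/N$ otherwise. The numbers $\langle a^t,b^t\rangle$ are at least $1/(4N)$, and differ from each other by at most $1/N$.

\textbf{The constant part.} By \eqref{eq:rot}, the sum of the first two parts satisfies (c). Let $\Delta^2$ be the minimum over $t$ of $\langle a^t,b^t\rangle$ for this sum. By \eqref{eq:size}, we have $cN^{-\beta}\le\Delta^2\le C$. Add the orbit with $Y=\mathbb R$, $V=1$, $a^t=\Delta$ and $b^t=-\Delta$. This leaves (c) unchanged, and gives (a), (b) and (d).

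For $r=2$, omit the rotating part and take $A=1$. Then $\Delta^2=1/(4N)$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the orbit of Proposition \ref{prop:orbit}. We may replace $Y$ by the smallest $V$-invariant subspace containing $e$ and all $a^t$ and $b^t$, which is finite dimensional. It suffices to obtain a Lipschitz constant, or a value of $R$, that is at most $C$, since all sets and vectors can then be divided by $C$.

\textbf{Proof of (i):} Let $X=Y$, $x_0=0$, $u=a^1+b^1$ and $Z=\conv\{0,b^1,\dots,b^N\}$. Let $h_i$ be the support function of $V^{-i}(Z-u)$, which is $C$-Lipschitz by (a). We claim that the iterates are
\[
x_i^t=V^{-i}a^t,\qquad z_i^t=V^{-i}(b^t-u)\qquad(1\le t\le N).
\]
By (b) and (c), $a^t$ is normal to $Z$ at $b^t$, so $z_i^t\in\partial h_i(x_i^t)$. Also $x^1+z^1=0=u^1$, and \eqref{eq:orbit} gives $x^{t+1}+z^{t+1}=Sx^t+z^t$. These relations characterize lines 3 to 5 of Algorithm \ref{alg:ring}, which proves the claim.

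The vectors $-V^{-i}u$ belong to $\partial h_i(0)$ and sum to zero by \eqref{eq:orbit}. Hence $x^*=0$, and \eqref{eq:stall} follows from (d).

\textbf{Proof of (ii):} By (b) and (c), for all $s$ and $t$ we have $\langle b^s,a^s\rangle\ge0$ and
\begin{equation}\label{eq:primal}
\langle b^s,a^s-a^t\rangle=\langle a^s,b^s\rangle-\langle a^t,b^t\rangle+\langle a^t,b^t-b^s\rangle\ge0 .
\end{equation}
So $b^s$ is normal to $\conv\{0,a^1,\dots,a^N\}$ at $a^s$. It remains to alter the first step so that the run starts as in line 1 of Algorithm \ref{alg:ring}.

By \eqref{eq:orbit}, $\sum_kV^k(a^2+b^2)=0$. Hence $w:=\frac1r\sum_{k=1}^{r-1}kV^k(a^2+b^2)$ satisfies $Vw-w=a^2+b^2$ and $\|w\|\le C$. Let $X=Y\times\mathbb R\times Y_0$, and extend $V$ by the identity on $\mathbb R$ and by $Vf_t=f_{t+1}$ on $Y_0$. Let $p=(3r)^{-1/2}$, and define $\ell$ by $\ell p=\|f_0\|^2+2p^2$. For $L>0$ to be chosen, put
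\begin{align*}
x_0&=(0,\ L\ell,\ 0),& b^*&=(0,\ L\ell,\ L(f_1-f_0)),\\
\hat a^1&=(w,\ Lp,\ Lf_0),&\hat b^1&=x_0-\hat a^1,\\
\hat a^t&=(a^t,0,0),&\hat b^t&=(b^t,0,0)+b^*\qquad(2\le t\le N).
\end{align*}
Then $Vx_0=x_0=\hat a^1+\hat b^1$, and $\hat a^{t+1}+\hat b^{t+1}=V\hat a^t+\hat b^t$ for $1\le t<N$.

Let $\Omega=\conv\{0,\hat a^1,\dots,\hat a^N\}$. The vector $\hat b^s$ is normal to $\Omega$ at $\hat a^s$ if $\langle\hat b^s,\hat a^s\rangle\ge0$ and $\langle\hat b^s,\hat a^s-\hat a^t\rangle\ge0$ for all $t\ne s$. The inequalities that do not involve the index $1$ hold by (b) and \eqref{eq:primal}. In each of the others, the factor $Y$ contributes at least $-C$. The remaining two factors contribute exactly $L^2p^2$, because
\[
(\ell-p)p-\|f_0\|^2=p^2\quad\text{and}\quad-\ell p-\langle f_1-f_0,f_0\rangle=\tfrac1r-2p^2=p^2 .
\]
So all the inequalities hold for some $L$ depending only on $r$.

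Let $h_i$ be the indicator function of $V^{-i}\Omega$. As in (i), the iterates are $x_i^t=V^{-i}\hat a^t$ and $z_i^t=V^{-i}\hat b^t$. The vector $b^*$ is normal to $\Omega$ at $0$, since $\langle b^*,\hat a^1\rangle=-L^2p^2$ and $\langle b^*,\hat a^t\rangle=0$ for $t\ge2$. Thus $z_i^*:=V^{-i}b^*$ lies in $\partial h_i(0)$, and $\sum_iz_i^*=rx_0$. It follows that $x^*=0$ and that $z^*$ solves $(D)$. Finally, $\|z^t-z^*\|\le C$ for $0\le t\le N$, and (d) gives \eqref{eq:stall} for $2\le t\le N$ with the vector $(e,0,0)$.
\end{proof}

\begin{rem}
(Other patterns) Suppose Assumption \ref{as:meet} holds, $(D)$ has a solution, and the dual iterates of Algorithm \ref{alg:main} are bounded. Theorem \ref{thm:conv}(i) and \eqref{eq:sq} give $\sum_nG(z^n)^2<\infty$, so the average gap is $O(N^{-1/2})$. Since $\beta\to\frac12$ as $r\to\infty$, no larger exponent is valid in the worst case for all patterns at once.
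\end{rem}

\begin{rem}
(Scope of the rate) The dimension in Theorem \ref{thm:lower} grows with $N$, so faster rates in a fixed dimension are not excluded. Theorem \ref{thm:upper} bounds the average gap, and hence the best gap and the gap at the averaged dual iterate. For the last iterate we have proved convergence, but no rate in terms of $N$.
\end{rem}

\end{document}
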